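\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\esgs}{\textbf{esGs}}

\title[Shared or independent shifts?]{Tail Guarantees for Exponentially-shifted
Gaussian Smoothing: Shared Shifts, Independent Shifts, and a Dimension-free
Inequality for Coordinate Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The exponentially-shifted Gaussian smoothing (\esgs) gradient estimator of Wang,
Chakraborty, and Shanbhag uses one exponential variable for all $n$ coordinates.
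We ask whether this sharing matters. For the second moment it does not. We
determine the optimal bound over $L$-Lipschitz functions and show that it is less
than $1.6L^2$, whereas the known bound is $\frac4\pi nL^2$. For the tails it is
decisive. The worst-case probability that the estimator has norm at least $tL$ is
$\Theta(t^{-2}(\ln t)^{-1/2})$ with a shared shift, and $e^{-\Theta(t)}$ when each
coordinate draws its own. Both upper bounds follow from a new inequality for
product measures with a Poincar\'e inequality: the root-sum-square of the
coordinate differences of any Lipschitz function has a dimension-free exponential
moment. We also show that, for $p\ge4$, the square root of the Efron--Stein
variance proxy has $L^p$ norm at most a constant times $p\|\nabla f\|_{L^p}$, and
that the order $p$ is optimal even in Gaussian space. In nonsmooth convex
optimization, these results remove a factor $n$ from the complexity of the \esgs{}
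method. With a constant steplength, confidence $1-\beta$ costs a factor
$\ln(1/\beta)$ under independent shifts, but can cost a power of $1/\beta$ under a
shared one.
\end{abstract}
\maketitle

\section{Introduction}
We are interested in the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x),\qquad f(x)\triangleq\E[F(x,\xi)],
\end{equation}
where $X\subseteq\R^n$ is closed and convex, $F(\cdot,\xi)$ is $L$-Lipschitz on
$\R^n$, and only values of $F$ can be observed. A common approach runs stochastic
gradient descent on $f_\eta(x)\triangleq\E[f(x+\eta Z)]$, where
$Z\sim\mathcal N(0,I_n)$. Write $z^{i\to t}$ for the vector $z$ with its $i$th
entry replaced by $t$. Wang, Chakraborty, and Shanbhag \cite{WCS} estimate
$\nabla f_\eta(x)$ by the vector $g$ with components
\begin{equation}\label{est}
g^i\triangleq\frac{f(x+\eta Z^{i\to R_i})-f(x+\eta Z^{i\to-R_i})}{\eta\sqrt{2\pi}},
\qquad R_i\triangleq\sqrt{2V_i},\quad V_i\sim\mathrm{Exp}(1),
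\end{equation}
where $(V_i)$ is independent of $Z$. In their \esgs{} estimator the shift is
\emph{shared}: $V_1=\dots=V_n$. One could also take the $V_i$ to be
\emph{independent}. Either choice costs $2n$ function values, and each $g^i$ has
the same law under both. The mean and second moment of $g$ therefore cannot
distinguish them. This paper determines how large $g$ is under each choice.

\subsection{Moment bounds for gradient estimators}
Nesterov and Spokoiny \cite{NS} bounded the second moment of the one-sided
Gaussian estimator by $\mathcal O(n^2L^2)$. Shamir \cite{Sha} obtained
$\mathcal O(nL^2)$ for symmetric differences in a random direction. This gives an
oracle complexity of $\mathcal O(n\varepsilon^{-2})$ for convex problems, the
order of the lower bound in \cite{DJWW}. Akhavan et al.\ \cite{ACPT} analyzed
directions on the $\ell_1$ sphere by a weighted Poincar\'e inequality, and Ye
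\cite{Ye} recently proved high-probability counterparts of Shamir's bound. In
\cite{Sha,ACPT,Ye} the estimator is a random direction multiplied by a single
Lipschitz function of that direction, so concentration of measure applies to it.

The estimator \eqref{est} belongs to a different family, which includes Gupal's
estimator \cite{Gup} and weak-derivative estimators \cite{Pfl,MRFM}. Its $n$
differences are taken along $n$ different lines. Lipschitz continuity allows all
of them to be of order $L$ at once. Bounding each separately gives
$\|g\|^2\le\frac4\pi L^2\sum_iV_i$, and hence $\E\|g\|^2\le\frac4\pi nL^2$
\cite[Prop.~2.3]{WCS}. We know of no better bound in the literature.

\begin{tcolorbox}
\noindent{\bf Question I.} How often can many components of \eqref{est} be large
together, and does the answer depend on whether the shift is shared?
\end{tcolorbox}

\subsection{Coordinate differences of Lipschitz functions}
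Question I leads to a classical object. If $Z'$ is an independent copy of $Z$, the
Efron--Stein variance proxy of $f$ is
\[
\mathcal V(Z)\triangleq\tfrac12\sum_{i=1}^n
\E\big[(f(Z)-f(Z^{i\to Z_i'}))^2\mid Z\big].
\]
The chain $\operatorname{Var}f(Z)\le\E\mathcal V\le\E\|\nabla f(Z)\|^2$ is the
usual proof that the Poincar\'e inequality tensorizes \cite{BLM}. Higher moments
of such proxies are the input to the moment inequalities of \cite{BBLM}. The
dimension-free bounds on them that we know use more than Lipschitz continuity. One
can bound a one-sided proxy for separately convex functions of bounded variables
\cite{BLM}, or assume control of second-order differences \cite{Mau,BGS}. For a
general Lipschitz $f$, the available Lipschitz bound on $\sqrt{\mathcal V}$ is of
order $L\sqrt n$, so Gaussian concentration only controls it at that scale.

\begin{tcolorbox}
\noindent{\bf Question II.} Does Lipschitz continuity alone give dimension-free
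control of $\mathcal V$ beyond its mean?
\end{tcolorbox}

\subsection{Contributions}
We answer both questions. Table~\ref{tab} summarizes the answer to the first.

\begin{table}[htb]
\small\centering
\caption{Bounds for \eqref{est} when $L=1$. In the last two rows, the moment and
the tail are suprema over all $n$ and $f$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
\hline
&Shifts&$\E\|g\|^2$&$\Pb(\|g\|\ge t)$&Iterations (convex)\\ \hline
\cite{WCS}&shared&$\le4n/\pi$&$\le e^{-\pi t^2/(4n)}$&$\mathcal O(n\varepsilon^{-2})$\\
This work&shared&$\kappa<1.6$&$\Theta(t^{-2}(\ln t)^{-1/2})$&$\mathcal O(\varepsilon^{-2})$\\
This work&independent&$\kappa<1.6$&$e^{-\Theta(t)}$&$\mathcal O(\varepsilon^{-2})$\\ \hline
\end{tabular}
\end{table}

\begin{enumerate}[label=\textbf{\Roman*.},wide,labelindent=0pt,itemsep=4pt]
\item {\bf The optimal second moment.} We prove $\E\|g\|^2\le\kappa L^2$, where
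$\kappa$ is given by a one-dimensional Hardy inequality, and show that no smaller
constant is valid in all dimensions.

\item {\bf A dimension-free inequality for coordinate differences.} In Gaussian
space, our main result (Proposition~\ref{main}) gives
\[
\E\exp\big(\sqrt{\mathcal V}/(23L)\big)\le e^4
\qquad\text{and}\qquad
\|\sqrt{\mathcal V}\|_{L^p}\le136\,p\,\|\nabla f\|_{L^p}\quad(p\ge4).
\]
It holds for all products of one-dimensional densities with a Poincar\'e
inequality. The first bound also allows coordinates to be resampled from a
different law, which is what \eqref{est} requires.

\item {\bf Sharp tails under both choices of shifts.} With a shared shift, no
moment of $\|g\|$ of order above two is bounded uniformly in $n$, even for convex
$f$. With independent shifts, $g$ has a dimension-free exponential moment in every
diagonally weighted Euclidean norm. We prove matching lower bounds in both cases.

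\item {\bf Complexity and confidence.} For Lipschitz sample functions, the
iteration and oracle complexities of \cite{WCS} in the convex case improve by a
factor $n$. Independent shifts give logarithmic dependence on the failure
probability, also for unbounded $X$, and we prove that a shared shift does not.
\end{enumerate}

The resulting oracle complexity $\mathcal O(n\varepsilon^{-2})$ equals that of
\cite{Sha}, so it is new for the \esgs{} method but not for the problem class. To
our knowledge, the results in I--III are new.

Section~\ref{s2} treats the second moment and Section~\ref{s3} proves the main
inequality. Section~\ref{s4} derives the tail bounds, and Section~\ref{s5} applies
them to \eqref{prob}.

\medskip\noindent{\em Notation.} The Euclidean norm is $\|\cdot\|$, and
$\|v\|_w^2\triangleq\sum_iw_iv_i^2$ for $w\in(0,\infty)^n$. We write
$\|\nabla f\|_{L^p}$ for the $L^p$ norm of $\|\nabla f\|$. Derivatives of
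Lipschitz functions are understood almost everywhere (a.e.). The letters
$c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change between
occurrences. We put $\rho(r)\triangleq e^{-r^2/2}$, so that $R_i$ has density
$r\rho(r)$ on $(0,\infty)$ and $\Pb(R_i\ge r)=\rho(r)$.

\section{The second moment of the esGs estimator}\label{s2}
We first record a Hardy inequality and then show that its best constant determines
the second moment. For Lipschitz $f$, \cite[Prop.~2.2]{WCS} states that
$\E g^i=\partial_if_\eta(x)$, so $g$ is unbiased under both choices of shifts.
Replacing $f$ by $z\mapsto f(x+\eta z)/\eta$, we assume $x=0$ and $\eta=1$ until
Section~\ref{s5}.

\subsection{A one-dimensional inequality}
\begin{lemma}\label{hardy}
If $h$ is Lipschitz on $[0,\infty)$ and $h(0)=0$, then
\[
\int_0^\infty h^2\rho\,dr\le\int_0^\infty h'^2\rho\,dr
\qquad\text{and}\qquad
\int_0^\infty h^2\,r\rho\,dr\le2\int_0^\infty h'^2\rho\,dr.
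\]
\end{lemma}
\begin{proof}
Integration by parts gives $0\le\int(h'-h/r)^2\rho=\int h'^2\rho-\int h^2\rho$. It
also gives $\int h^2r\rho=2\int hh'\rho$, so the second claim follows from the
first by the Cauchy--Schwarz inequality.
\end{proof}

Taking the supremum over nonzero $h$ as in the lemma, define
\begin{equation}\label{kappa}
\kappa\triangleq\sqrt{\frac2\pi}\ \sup_h
\frac{\int_0^\infty h^2\,r\rho\,dr}{\int_0^\infty h'^2\rho\,dr}.
\end{equation}
The choice $h(r)=r$ and Lemma~\ref{hardy} show that
$4/\pi\le\kappa\le\sqrt{8/\pi}<1.6$.

\subsection{The optimal moment bound}
\begin{proposition}[\bf Second moment]\label{second}
Let the shifts be shared or independent.

\noindent(a) If $f$ is $L$-Lipschitz, then
$\E(g^i)^2\le\kappa\,\E(\partial_if(Z))^2$ for every $i$. In particular,
$\E\|g\|^2\le\kappa L^2$.

\noindent(b) The supremum of $\E\|g\|^2$ over all $n$ and all $1$-Lipschitz $f$
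equals $\kappa$.
\end{proposition}
\begin{proof}
(a) Fix the coordinates of $Z$ other than the $i$th. Put $k(t)=f(Z^{i\to t})$ and
$h(r)=(k(r)-k(-r))/2$. Since $h'(r)^2\le(k'(r)^2+k'(-r)^2)/2$,
\[
\E_{R_i}(g^i)^2=\frac2\pi\int_0^\infty h^2r\rho
\le\kappa\sqrt{\frac2\pi}\int_0^\infty h'^2\rho
\le\frac{\kappa}{\sqrt{2\pi}}\int_\R k'^2\rho .
\]
Integrate over the other coordinates and sum over $i$.

(b) Fix $\epsilon>0$. By Lemma~\ref{hardy} and density, the supremum in
\eqref{kappa} may be restricted to $h$ with $h'\in C_c^\infty(0,\infty)$. Hence
there is a smooth odd $h$ on $\R$, with $|h|,|h'|,|h''|\le M$ for some $M$, such
that $\E h'(Z_1)^2=1$ and $\frac2\pi\E h(R_1)^2\ge\kappa-\epsilon$. Let
\[
\phi(z)=n^{-1/2}\sum_ih(z_i),\qquad
S=\{z:\|\nabla\phi(z)\|\le1+\epsilon,\ |\phi(z)|\le n^{1/4}\}.
\]
Take $y,z\in S$ at distance $d$. If $d\ge2n^{1/4}$, then $|\phi(y)-\phi(z)|\le d$.
Otherwise Taylor's formula gives
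\[
|\phi(y)-\phi(z)|\le(1+\epsilon)d+\frac{Md^2}{2\sqrt n}\le(1+\epsilon+Mn^{-1/4})d.
\]
For large $n$, the restriction of $\phi/(1+2\epsilon)$ to $S$ is therefore
$1$-Lipschitz. Let $f$ be a $1$-Lipschitz extension of it to $\R^n$.

We have $\|\nabla\phi(Z)\|\to1$ in probability and $\E\phi(Z)^2\le M^2$. Changing
one coordinate changes $\|\nabla\phi\|^2$ by at most $M^2/n$ and $\phi$ by at most
$2M/\sqrt n$. Thus, with probability tending to one, $Z^{i\to t}\in S$ for all $i$
and $t$. On this event,
\[
\E[\|g\|^2\mid Z]=\frac{2\,\E h(R_1)^2}{\pi(1+2\epsilon)^2}
\ge\frac{\kappa-\epsilon}{(1+2\epsilon)^2}.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{A dimension-free inequality for coordinate differences}\label{s3}
The proof above handles one coordinate at a time, which suffices only for the
second moment. We now control all coordinates together. Section~\ref{s31} sets up
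the problem, Section~\ref{s32} studies the differences that exceed a fixed size,
and Section~\ref{s33} sums over sizes.

\subsection{Background and assumptions}\label{s31}
\begin{assumption}\label{poin}
For $1\le i\le n$, $\mu_i$ and $\nu_i$ are probability measures on $\R$, $\mu_i$
has a density, and there is $A_i>0$ such that every Lipschitz $h:\R\to\R$ satisfies
\[
\iint(h(s)-h(t))^2\,\mu_i(ds)\,\nu_i(dt)\le A_i^2\int h'^2\,d\mu_i .
\]
\end{assumption}
Throughout this section, Assumption~\ref{poin} holds, $f:\R^n\to\R$ is
$L$-Lipschitz, and expectations and $L^p$ norms refer to
$\mu_1\otimes\dots\otimes\mu_n$. Let $m$ be the finite measure on
$\{1,\dots,n\}\times\R$ that equals $A_i^{-2}\nu_i$ on the $i$th copy of $\R$.
Define
\[
a_z(i,t)\triangleq|f(z)-f(z^{i\to t})|,\qquad
G(z)\triangleq\Big(\int a_z^2\,dm\Big)^{1/2},\qquad
N_\delta(z)\triangleq m\{a_z\ge\delta\}.
\]
Taking $h(s)=s$ shows that $\nu_i$ has a finite second moment, so $G$ is finite.
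If $\mu_i$ satisfies $\operatorname{Var}_{\mu_i}h\le c_i\int h'^2d\mu_i$, we may
take $\nu_i=\mu_i$ and $A_i^2=2c_i$. In Gaussian space this gives
$G^2=\mathcal V$. The parameter $\delta$ always ranges over
$\{2^j:j\in\mathbb Z\}$.

\subsection{Differences exceeding a fixed size}\label{s32}
The first lemma says that a function concentrated where $N_\delta$ is large must
have a large gradient. Its proof uses Maz'ya's dyadic truncation \cite{Maz}.

\begin{lemma}\label{form}
There are measurable functions $B_\delta\ge0$ with
$\sum_\delta B_\delta\le\|\nabla f\|^2$ a.e.\ such that, for every $\delta$ and
every bounded Lipschitz $u:\R^n\to\R$,
\begin{equation}\label{eq:form}
\delta^2\,\E[N_\delta u^2]\le256\,\E[B_\delta u^2]+64\,\delta^2\,\E\|\nabla u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $M_i(z)$ be the smallest median of $t\mapsto f(z^{i\to t})$ under $\nu_i$. It
is a Lipschitz function of $z$ that does not depend on $z_i$. Set
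\[
B_\delta\triangleq\sum_i(\partial_if)^2\,\mathbf 1\{\delta/4<|f-M_i|<\delta/2\}.
\]
The intervals $(\delta/4,\delta/2)$ are disjoint, so
$\sum_\delta B_\delta\le\|\nabla f\|^2$.

Fix $i$ and all coordinates except the $i$th, and regard $u$ as a function of that
coordinate. Put
\[
h(s)=f(z^{i\to s})-M_i(z),\qquad
\psi=\operatorname{sgn}(h)\min\{(|h|-\delta/4)_+,\ \delta/4\}.
\]
Then $\psi$ is Lipschitz, $|\psi|\le\delta/4$, and
$\psi'=h'\,\mathbf 1\{\delta/4<|h|<\delta/2\}$ a.e. We claim that, for every $s$,
\begin{equation}\label{weak}
\delta^2\,\nu_i\{t:|h(s)-h(t)|\ge\delta\}\le128\int(\psi(s)-\psi(t))^2\,\nu_i(dt).
\end{equation}
If $|h(s)|\le3\delta/8$, then $|\psi(s)|\le\delta/8$, while each $t$ counted on the
left has $|h(t)|\ge5\delta/8$ and so $|\psi(t)|=\delta/4$. The integrand is at
least $\delta^2/64$ at these $t$. If $|h(s)|>3\delta/8$, then $|\psi(s)|>\delta/8$.
Since $0$ is a median of $h$, we have $\psi(s)\psi(t)\le0$ on a set of
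$\nu_i$-measure at least $1/2$, and the integral is at least $\delta^2/128$. This
proves \eqref{weak}.

Next write
\[
u(s)\big(\psi(s)-\psi(t)\big)=\big[(u\psi)(s)-(u\psi)(t)\big]-\psi(t)\big[u(s)-u(t)\big].
\]
Apply Assumption~\ref{poin} to $u\psi$ and to $u$. The $L^2(\mu_i\otimes\nu_i)$
norm of the left side is then at most
$A_i\big(\|u\psi'\|_{L^2(\mu_i)}+\frac\delta2\|u'\|_{L^2(\mu_i)}\big)$. Combining
this with \eqref{weak} gives
\[
\frac{\delta^2}{A_i^2}\int u(s)^2\,\nu_i\{t:|h(s)-h(t)|\ge\delta\}\,\mu_i(ds)
\le256\int u^2\psi'^2d\mu_i+64\,\delta^2\int u'^2d\mu_i .
\]
Integrating over the other coordinates and summing over $i$ yields \eqref{eq:form}.
\end{proof}

A function of $G$ is a poor choice of $u$, because all $n$ differences contribute
to its gradient. We instead discard the differences smaller than $\delta$. Define
\[
\theta_\delta(y)\triangleq\min\{y,\,2(y-\delta)_+\}\quad(y\ge0),\qquad
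G_\delta(z)\triangleq\Big(\int\theta_\delta(a_z)^2\,dm\Big)^{1/2}\le G(z).
\]
The gradient of $G_\delta$ is controlled by the same count $N_\delta$ that appears
on the left of \eqref{eq:form}.

\begin{lemma}\label{trunc}
(a) $G_\delta$ is Lipschitz and $\|\nabla G_\delta\|^2\le16L^2N_\delta$ a.e. If
also $f\in C^1$, then a.e.
\[
\|\nabla G_\delta(z)\|^2\le4\int\mathbf 1\{a_z\ge\delta\}\,\ell_z^2\,dm,\qquad
\ell_z(i,t)\triangleq\|\nabla f(z)\|+\|\nabla f(z^{i\to t})\|.
\]
(b) For every nondecreasing $W:[0,\infty)\to[0,\infty)$, pointwise on $\R^n$,
\[
\int_0^G2yW(y)\,dy\le6\sum_\delta\delta^2N_\delta\,W(G_\delta).
\]
\end{lemma}
\begin{proof}
(a) For a unit vector $v$ and $\epsilon>0$, the triangle inequality in $L^2(m)$
gives
\[
\frac{|G_\delta(z+\epsilon v)-G_\delta(z)|^2}{\epsilon^2}
\le\int\frac{|\theta_\delta(a_{z+\epsilon v})-\theta_\delta(a_z)|^2}{\epsilon^2}\,dm .
\]
Since $\theta_\delta$ is $2$-Lipschitz and $z\mapsto a_z(i,t)$ is $2L$-Lipschitz,
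the integrand is at most $16L^2$. Where $a_z<\delta$, it vanishes for small
$\epsilon$. If $f\in C^1$, its upper limit as $\epsilon\to0$ is at most
$4\ell_z^2$. As $m$ is finite, the reverse Fatou lemma gives both bounds.

(b) The function $\theta_\delta^2-\theta_{2\delta}^2$ is nonnegative and vanishes
outside $[\delta,4\delta]$. It is at most $4\delta^2$ on $[\delta,2\delta]$, and
equals $y^2-4(y-2\delta)^2\le16\delta^2/3$ on $[2\delta,4\delta]$. Therefore
\[
\int_{G_{2\delta}}^{G_\delta}2yW(y)\,dy\le(G_\delta^2-G_{2\delta}^2)\,W(G_\delta)
\le6\delta^2N_\delta W(G_\delta).
\]
By dominated convergence, $G_\delta\to G$ as $\delta\to0$ and $G_\delta\to0$ as
$\delta\to\infty$. Sum over $\delta$.
\end{proof}

\subsection{Exponential and $L^p$ bounds}\label{s33}
We now test \eqref{eq:form} with an exponential, as is done when deriving
concentration from a Poincar\'e inequality \cite{AS}. Here each scale has its own
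test function.

\begin{proposition}[\bf Main inequality]\label{main}
Suppose Assumption~\ref{poin} holds and $f$ is $L$-Lipschitz.

\noindent(a) $\E\exp\big(G/(23L)\big)\le e^4$.

\noindent(b) If $\nu_i=\mu_i$ for all $i$, then
$\|G\|_{L^p}\le136\,p\,\|\nabla f\|_{L^p}$ for every $4\le p<\infty$.
\end{proposition}
\begin{proof}
(a) Assume $L=1$. Let $\lambda=1/23$, $M>0$, and $W(y)=e^{\lambda\min\{y,M\}}$. The
function $u=W(G_\delta)^{1/2}$ is bounded and Lipschitz, and Lemma~\ref{trunc}(a)
gives
\[
64\|\nabla u\|^2\le256\lambda^2N_\delta u^2\le\tfrac12N_\delta u^2 .
\]
Since $N_\delta u^2$ is bounded, the last term of \eqref{eq:form} can be absorbed
into the left side. Using $G_\delta\le G$,
\[
\delta^2\,\E[N_\delta W(G_\delta)]\le512\,\E[B_\delta W(G)].
\]
Sum over $\delta$. By Lemma~\ref{trunc}(b) and $\sum_\delta B_\delta\le1$,
\[
\E\int_0^G2yW(y)\,dy\le3072\,\E W(G).
\]
Put $Y=\lambda\min\{G,M\}$. The integral on the left is at least
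$2\lambda^{-2}(Y-1)e^Y$, and $W(G)=e^Y$. As $1536\lambda^2<3$, we obtain
$\E[Ye^Y]\le4\,\E e^Y$. Convexity of $y\ln y$ gives
$\E[Ye^Y]\ge\E e^Y\cdot\ln\E e^Y$. Hence $\E e^Y\le e^4$, and we let $M\to\infty$.

(b) Mollifications of $f$ converge uniformly, and their gradients converge
boundedly a.e. We may therefore assume $f\in C^1$. Let $v=\min\{G_\delta,M\}$ and
$u=v^{p/2-1}$, which is bounded and Lipschitz because $p\ge4$. By
Lemma~\ref{trunc}(a) and the inequality $v^{p-4}b^2\le v^{p-2}+b^{p-2}$ for $b\ge0$,
\[
64\|\nabla u\|^2\le64p^2v^{p-4}\int\mathbf 1\{a_z\ge\delta\}\,\ell_z^2\,dm
\le\tfrac12N_\delta u^2+\tfrac12\int\mathbf 1\{a_z\ge\delta\}(12p\,\ell_z)^{p-2}dm .
\]
Absorbing as before and letting $M\to\infty$, we get
\[
\delta^2\,\E[N_\delta G_\delta^{p-2}]\le512\,\E[B_\delta G^{p-2}]
+\E\int\delta^2\,\mathbf 1\{a_z\ge\delta\}(12p\,\ell_z)^{p-2}dm .
\]
Sum over $\delta$, using $\sum_{\delta\le a}\delta^2\le\frac43a^2$ and
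Lemma~\ref{trunc}(b) with $W(y)=y^{p-2}$. This gives
\begin{equation}\label{lp}
\frac1{3p}\,\E G^p\le512\,\E\big[\|\nabla f\|^2G^{p-2}\big]
+\frac43(12p)^{p-2}\,\E\int a_z^2\,\ell_z^{p-2}dm .
\end{equation}
We have
$\ell_z(i,t)^{p-2}\le2^{p-3}(\|\nabla f(z)\|^{p-2}+\|\nabla f(z^{i\to t})\|^{p-2})$.
Since $\nu_i=\mu_i$, the pair $(z,z^{i\to t})$ is exchangeable, and $a_z(i,t)$ is
symmetric in this pair. The last expectation in \eqref{lp} is thus at most
$2^{p-2}\,\E[G^2\|\nabla f\|^{p-2}]$.

If $\|\nabla f\|_{L^p}=0$, it follows that $G=0$ almost surely. Otherwise
$q\triangleq\|G\|_{L^p}/\|\nabla f\|_{L^p}$ is finite by (a), and H\"older's
inequality gives
\[
q^p\le1536\,p\,q^{p-2}+4p\,(24p)^{p-2}q^2 .
\]
One of the two terms is at least $q^p/2$. Hence
$q\le\max\{\sqrt{3072p},\ 24p\,(8p)^{1/(p-2)}\}\le136p$.
\end{proof}

\begin{remark}
Gupal's estimator \cite{Gup} has components $f(U^{i\to1/2})-f(U^{i\to-1/2})$, with
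$U$ uniform on $[-\frac12,\frac12]^n$. Assumption~\ref{poin} holds with $\mu_i$
uniform on the interval, $\nu_i$ uniform on its endpoints, and $A_i=1$. The norm of
the estimator is at most $2G$, so it too has a dimension-free exponential moment.
\end{remark}

\section{Tail bounds for independent and shared shifts}\label{s4}
We treat independent shifts in Section~\ref{s41} and a shared shift in
Section~\ref{s42}. Both upper bounds use Proposition~\ref{main}(a), with the two
resampling laws in the next lemma. Let $I(r)\triangleq\int_0^re^{s^2/2}ds$.

\begin{lemma}\label{pairs}
Let $\mu_i=\mathcal N(0,1)$. The inequality in Assumption~\ref{poin} holds

\noindent(a) with $A_i=2.6$, if $\nu_i$ is the law of $R_1$ multiplied by an
independent uniform sign;

\noindent(b) with $A_i^2=3(1+I(r))$, if $\nu_i$ is uniform on $\{-r,r\}$.
\end{lemma}
\begin{proof}
We may assume $h(0)=0$ and $\int h'^2d\mu_i=1$, that is,
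$\int_\R h'^2\rho=\sqrt{2\pi}$. Lemma~\ref{hardy}, applied on each half-line, gives
$\|h\|_{L^2(\mu_i)}\le1$. It thus suffices to check that
$1+\|h\|_{L^2(\nu_i)}\le A_i$. In case (a), Lemma~\ref{hardy} gives
$\int h^2d\nu_i\le\sqrt{2\pi}$, and $1+(2\pi)^{1/4}<2.6$. In case (b), the
Cauchy--Schwarz inequality gives $h(r)^2\le I(r)\int_0^rh'^2\rho$, and likewise at
$-r$. Hence $\int h^2d\nu_i\le\sqrt{\pi/2}\,I(r)$, and
$(1+\|h\|_{L^2(\nu_i)})^2\le2+\sqrt{2\pi}\,I(r)$.
\end{proof}

We shall also use the pointwise bound
\begin{equation}\label{split}
(g^i)^2\le\frac2\pi\cdot\frac{a_Z(i,R_i)^2+a_Z(i,-R_i)^2}{2}.
\end{equation}

\subsection{Independent shifts}\label{s41}
\begin{proposition}[\bf Exponential tails]\label{indep}
Let the shifts be independent, let $w\in(0,\infty)^n$, and let $f$ be Lipschitz with
$\|\nabla f\|_w\le L$ a.e. Then
\[
\E\exp\big(\|g\|_w/(50L)\big)\le e^4 .
\]
In particular, $\Pb(\|g\|\ge tL)\le e^{4-t/50}$ for every $L$-Lipschitz $f$ and
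every $t>0$.
\end{proposition}
\begin{proof}
The function $y\mapsto f(\sqrt{w_1}y_1,\dots,\sqrt{w_n}y_n)$ is $L$-Lipschitz.
Apply Proposition~\ref{main}(a) to it, with the measures of Lemma~\ref{pairs}(a)
dilated by $w_i^{-1/2}$, so that $A_i=2.6\,w_i^{-1/2}$. Let
$\sigma^2\triangleq\E[\|g\|_w^2\mid Z]$. By \eqref{split},
$\sigma\le2.6\sqrt{2/\pi}\,G$, where $G$ is evaluated at $(Z_i/\sqrt{w_i})_i$. Since
$23\cdot2.6\sqrt{2/\pi}<48$, we get $\E e^{\sigma/(48L)}\le e^4$.

Now condition on $Z$. By independence, we may write $R_i=\|\zeta_i\|$ with
$\zeta_1,\dots,\zeta_n$ independent standard Gaussian vectors in $\R^2$. The
variable $\sqrt{w_i}\,g^i$ is a $\sqrt{2/\pi}\,L$-Lipschitz function of $\zeta_i$
alone. Hence $\|g\|_w$ is a $\sqrt{2/\pi}\,L$-Lipschitz function of
$\zeta\in\R^{2n}$. A $b$-Lipschitz function $H$ of a standard Gaussian vector
satisfies $\E e^{\lambda H}\le e^{\lambda\E H+\lambda^2b^2/2}$
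\cite[Thm.~5.5]{BLM}. With $\lambda=1/(50L)$ and Jensen's inequality,
\[
\E e^{\|g\|_w/(50L)}\le e^{1/(2500\pi)}\,\E e^{\sigma/(50L)}
\le e^{1/(2500\pi)+4\cdot48/50}\le e^4.\qedhere
\]
\end{proof}

\begin{remark}
The estimator does not depend on $w$, so the bound holds for all weights at once.
Averages of two-point estimators in uniformly random directions do not have this
property. For $f(x)=x_1$ their second component is nonzero, and one may let
$w_2\to\infty$ without changing $L$.
\end{remark}

Although all the randomness is Gaussian, the tail is not sub-Gaussian. The example
below borrows the squared-density tilt used to construct spherical cubes
\cite{Raz,KORW}, the selection of a level set by averaging \cite{AK}, and the block
structure of the tribes function \cite{BL}.

\begin{proposition}[\bf The exponential tail is attained]\label{explow}
Let the shifts be independent. For every $t>0$ there are $n$ and a $1$-Lipschitz
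$f:\R^n\to\R$ such that both $\Pb(\|g\|\ge t)$ and $\Pb(\sqrt{\mathcal V}\ge t)$
are at least $e^{-76t-5}$. In particular, the order $p$ in
Proposition~\ref{main}(b) is optimal.
\end{proposition}
\begin{proof}
{\em Step 1: one block.} Let $s=76t+2$. Choose a smooth $\phi:\R\to[e^{-s/2},1]$
with $|\phi'|\le1$, equal to $e^{-s/2}$ on $(-\infty,-1]$ and to $1$ on
$[1,\infty)$. Put $\omega=-2\ln\phi$ and $U(y)=\sum_{j=1}^d\omega(y_j)$ for
$y\in\R^d$, where $d$ will be large depending on $t$. Let $P$ be the standard
Gaussian measure on $\R^d$, and let $Q$ be the product probability measure
proportional to $e^{-U}P$. Since $P(y_1\ge1)>0.158$,
\[
\E_Q\,\omega'(y_1)^2=\frac{4\,\E_P\,\phi'(y_1)^2}{\E_P\,\phi(y_1)^2}<26,
\qquad Q(y_1\ge1)>0.158>\tfrac17 .
\]
By Markov's inequality and the law of large numbers, the set
\[
\Gamma=\big\{y:\|\nabla U(y)\|\le8\sqrt d,\ \ \#\{j:y_j\ge1\}\ge d/7\big\}
\]
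has $Q(\Gamma)\ge1/2$ for large $d$. For $v\in\R$, let
$S_v=\Gamma\cap\{v-1\le U\le v\}$ and $T_v=\{U<v+s-1\}\supseteq S_v$. By Fubini's
theorem,
\[
\int_\R e^{-v}P(S_v)\,dv=(1-e^{-1})\,Q(\Gamma)\,\E_Pe^{-U},\qquad
\int_\R e^{-v}P(T_v)\,dv=e^{s-1}\,\E_Pe^{-U}.
\]
The ratio of these integrals exceeds $\frac12e^{-s}$. So there is $v$ for which
$S=S_v$ and $T=T_v$ satisfy $P(S)>\frac12e^{-s}P(T)$, and then $P(T)\ge P(S)>0$.

Let $r=(s-2)/(8\sqrt d)$. If $y\in S$ and $\|y'-y\|\le r$, then for large $d$
\[
U(y')\le v+(s-2)+\tfrac12r^2\sup|\omega''|<v+s-1 .
\]
Hence every point outside $T$ is at distance at least $r$ from $S$.

{\em Step 2: many blocks.} Let $J=\lceil1/(2P(T))\rceil$ and $n=Jd$. Split
$z\in\R^n$ into blocks $z^{(1)},\dots,z^{(J)}\in\R^d$, and set
$f(z)=\min_k\operatorname{dist}(z^{(k)},S)$. This function is $1$-Lipschitz. Let
$\mathcal E$ be the event that one block of $Z$ lies in $S$ and all the others lie
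outside $T$. As $(J-1)P(T)\le1/2$,
\[
\Pb(\mathcal E)=JP(S)(1-P(T))^{J-1}\ge\frac{P(S)}{4P(T)}\ge\frac{e^{-s}}8 .
\]
On $\mathcal E$, the block in $S$ has at least $d/7$ coordinates $i$ with
$Z_i\ge1$. Replacing one such coordinate by a number at least $1$ keeps the block in
$S$, so $f$ remains $0$. Replacing it by a number at most $-1$ raises $U$ by $s$ and
moves the block outside $T$, so $f$ becomes at least $r$. Consequently, on
$\mathcal E$,
\[
\mathcal V\ge\tfrac12\cdot\tfrac d7\cdot0.158\,r^2\ge t^2 .
\]
Moreover, $|g^i|\ge r/\sqrt{2\pi}$ for each such $i$ with $R_i\ge1$. Since
$\Pb(R_i\ge1)>0.6$, for large $d$ there are at least $d/14$ of these indices with
conditional probability at least $1/2$. In that case
$\|g\|\ge76t/(8\sqrt{28\pi})\ge t$. Both claims follow from
$e^{-s}/16\ge e^{-76t-5}$. Taking $t=p/76$ gives
$\|\sqrt{\mathcal V}\|_{L^p}\ge cp$ for $p\ge4$.
\end{proof}

\subsection{A shared shift}\label{s42}
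With a shared shift, one large value of $V$ sends all $n$ differences into a region
where $f$ may behave atypically. The tail is then only slightly lighter than
Chebyshev's inequality allows.

\begin{proposition}[\bf Polynomial tails]\label{shared}
Let the shift be shared and let $t\ge2$.

\noindent(a) For every $n$ and every $1$-Lipschitz $f$,
$\Pb(\|g\|\ge t)\le C/(t^2\sqrt{\ln t})$.

\noindent(b) If $n\ge Ct^2\ln t$, there is a convex $1$-Lipschitz $f\ge0$ with
$f(0)=0$ and $\Pb(\|g\|\ge t)\ge c/(t^2\sqrt{\ln t})$.
\end{proposition}
\begin{proof}
Write $R$ for the common value of the $R_i$.

(a) We have $I(r)\le\int_0^re^{rs/2}ds\le\frac2re^{r^2/2}$ and
$I(r)\le re^{r^2/2}\le e^{r^2}$. For $y>1$, choosing $r$ with $I(r)=y$ therefore
gives
\begin{equation}\label{Itail}
\Pb(I(R)\ge y)=e^{-r^2/2}\le\frac2{ry}\le\frac2{y\sqrt{\ln y}} .
\end{equation}
Condition on $R=r$, and define $G$ using the measures of Lemma~\ref{pairs}(b). By
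\eqref{split}, $\|g\|^2\le2(1+I(r))G^2$. Let $E\sim\mathrm{Exp}(1)$ be independent
of everything else. Proposition~\ref{main}(a) gives
$\Pb(G\ge y)\le e^4\,\Pb(23E\ge y)$ for all $y>0$. Integrating over $r$,
\[
\Pb(\|g\|\ge t)\le e^4\,\Pb\big(1+I(R)\ge2Y\big),\qquad Y\triangleq t^2/(46E)^2 .
\]
If $t$ exceeds an absolute constant and $E\le\sqrt t$, then $Y\ge\sqrt t>1$, and
the event on the right implies $I(R)\ge Y$. By \eqref{Itail},
\[
\Pb(\|g\|\ge t)\le e^4\Big(e^{-\sqrt t}
+\frac{2\cdot46^2\,\E E^2}{t^2\sqrt{(\ln t)/2}}\Big)\le\frac{C}{t^2\sqrt{\ln t}} .
\]
The remaining values of $t$ are covered by enlarging $C$.

(b) Let $b\ge1$ solve $e^{b^2/2}=81bt^2$, so that $b\le C\sqrt{\ln t}$. Take
$f(z)=(\sum_j(z_j-b)_+^2)^{1/2}$, the distance from $z$ to $(-\infty,b]^n$. With
$\varphi$ the standard normal density,
\[
\E(Z_1-b)_+^2\le\varphi(b)\int_0^\infty y^2e^{-by}dy=2\varphi(b)/b^3 .
\]
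Let $q=4n\varphi(b)/b^3$. Then $\Pb(f(Z)^2\le q)\ge1/2$, and the assumption on $n$
ensures $q\ge b^{-2}$. Suppose that $f(Z)^2\le q$ and $R\ge b+1/b$. Put
$q_i=\sum_{j\ne i}(Z_j-b)_+^2\le q$. For every $i$,
\[
\sqrt{2\pi}\,g^i\ge\sqrt{q_i+b^{-2}}-\sqrt{q_i}\ge\frac{1}{2b^2\sqrt{2q}},
\]
and therefore
\[
\|g\|^2\ge\frac n{16\pi b^4q}=\frac{e^{b^2/2}}{32\sqrt{2\pi}\,b}\ge t^2 .
\]
This occurs with probability at least
$\frac12\rho(b+1/b)\ge e^{-3/2}/(162\,bt^2)$.
\end{proof}

Taking $t$ of order $\sqrt{n/\ln n}$ in (b) shows that, for fixed $p>2$, the
worst-case value of $\E\|g\|^p$ under a shared shift is at least $n^{p/2-1-o(1)}$.
Under independent shifts it is at most $(Cp)^p$.

\section{Guarantees for nonsmooth convex optimization}\label{s5}
We return to \eqref{prob}. We first bound the mean suboptimality and then compare
the two choices of shifts at high confidence.

\begin{assumption}\label{cvx}
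For almost every $\xi$, $F(\cdot,\xi)$ is $L$-Lipschitz on $\R^n$. The function $f$
is finite and convex, and $X$ is closed and convex. Problem \eqref{prob} has a
solution $x^*$, and $x_0\in X$ satisfies $\|x_0-x^*\|\le D$.
\end{assumption}

Let $g_k$ be the estimator \eqref{est} applied to $F(\cdot,\xi_k)$ at $x_k$, with
fresh randomness at each step. With $\Pi_X$ the Euclidean projection, define
\begin{equation}\label{sgd}
x_{k+1}=\Pi_X[x_k-\gamma g_k],\qquad\bar x_K=\frac1K\sum_{k=0}^{K-1}x_k .
\end{equation}
Let $\E_k$ denote expectation given the history before step $k$. Put
$d_k=\|x_k-x^*\|$ and $e_k=\nabla f_\eta(x_k)-g_k$, so that $\E_ke_k=0$. The
function $f_\eta$ is convex and $L$-Lipschitz, and
$f\le f_\eta\le f+L\eta\sqrt n$. Nonexpansiveness of $\Pi_X$ thus gives the standard
recursion
\begin{equation}\label{rec}
d_{k+1}^2+2\gamma\big(f(x_k)-f(x^*)\big)\le d_k^2+2\gamma L\eta\sqrt n
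+2\gamma\langle e_k,x_k-x^*\rangle+\gamma^2\|g_k\|^2 .
\end{equation}

\subsection{Rate of convergence in mean}
\begin{proposition}\label{mean}
Suppose Assumption~\ref{cvx} holds, $\gamma=D/(L\sqrt K)$, and
$0<\eta\le D/\sqrt{nK}$. Under either choice of shifts,
$\E f(\bar x_K)-f(x^*)\le3LD/\sqrt K$. Accuracy $\varepsilon$ is thus reached with
$\mathcal O(L^2D^2\varepsilon^{-2})$ iterations and
$\mathcal O(nL^2D^2\varepsilon^{-2})$ function values.
\end{proposition}
\begin{proof}
Proposition~\ref{second}(a), applied given $\xi_k$, yields
$\E_k\|g_k\|^2\le\kappa L^2$. Sum \eqref{rec}, take expectations, and use convexity
to obtain
\[
\E f(\bar x_K)-f(x^*)\le\frac{D^2}{2\gamma K}+L\eta\sqrt n+\frac{\gamma\kappa L^2}2
\le\frac{3LD}{\sqrt K}.\qedhere
\]
\end{proof}

\begin{remark}
The same proof allows a random Lipschitz constant with $\E L(\xi)^2\le L^2$. Some
condition on the sample functions is necessary. The analysis in \cite{WCS} also
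covers the weaker condition $\E|F(x,\xi)-F(y,\xi)|^2\le L^2\|x-y\|^2$. Under that
condition the bound $\frac4\pi nL^2$ is attained, by
$F(x,\xi)=L\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,I_n)$. For the
decision-dependent random-field oracle of \cite[Sec.~3.2]{WCS}, our results apply
whenever the sample paths $x\mapsto\hat F(x,\xi_x)$ are $L$-Lipschitz. An example is
a jointly Lipschitz $\hat F$ with $\xi_x=\xi_0+Bx$ for a fixed matrix $B$.
\end{remark}

\subsection{High probability guarantees}
The next proof keeps the iterates bounded by induction, as in \cite{GDG}. No
clipping is needed, and $X$ may be unbounded.

\begin{proposition}[\bf Independent shifts]\label{hp}
Suppose Assumption~\ref{cvx} holds and the shifts are independent. Let
$1\le\tau\le K$, $\gamma=D/(L\sqrt{K\tau})$, and $0<\eta\le D/\sqrt{nK}$. With
probability at least $1-3e^{-\tau}$,
\[
f(\bar x_K)-f(x^*)\le CLD\sqrt{\tau/K}.
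\]
\end{proposition}
\begin{proof}
Put $W_k=\|g_k\|/(50L)$. Proposition~\ref{indep} gives $\E_ke^{W_k}\le e^4$, so
\[
\Pb\Big(\max_{k<K}W_k>6K\Big)\le Ke^{4-6K}\le e^{-K}\le e^{-\tau}.
\]
Let $H_k=\min\{W_k,6K\}^2/(12K)$. Then $H_k\le W_k/2$, and $e^y\le1+ye^y$ gives
\[
\E_ke^{H_k}\le1+\frac{\E_k[W_k^2e^{W_k/2}]}{12K}\le1+\frac CK .
\]
Hence $\E\exp(\sum_{k<K}H_k)\le e^C$. By Markov's inequality, with probability at
least $1-2e^{-\tau}$,
\begin{equation}\label{ev1}
\sum_{k<K}\|g_k\|^2\le C_1L^2K\tau .
\end{equation}

For a constant $\Lambda\ge1$ to be chosen, let
\[
Y_k=\frac{\langle e_k,x_k-x^*\rangle}{\Lambda DL}\,\mathbf 1\{d_k\le\Lambda D\}.
\]
Then $\E_kY_k=0$ and $|Y_k|\le1+50W_k$. From $e^y\le1+y+y^2e^{|y|}$ we get
$\E_ke^{\lambda Y_k}\le e^{C\lambda^2}$ for $0\le\lambda\le1/100$. Apply the maximal
inequality to the nonnegative supermartingale
$\exp(\lambda\sum_{k<j}Y_k-C\lambda^2j)$ with $\lambda=\sqrt{\tau/K}/100$. With
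probability at least $1-e^{-\tau}$,
\begin{equation}\label{ev2}
\max_{j\le K}\sum_{k<j}Y_k\le C_2\sqrt{K\tau},
\end{equation}
where $C_2$ does not depend on $\Lambda$.

Choose $\Lambda$ with $3+C_1+2C_2\Lambda\le\Lambda^2$, and suppose \eqref{ev1} and
\eqref{ev2} hold. If $j\le K$ and $d_0,\dots,d_{j-1}\le\Lambda D$, summing
\eqref{rec} gives
\[
d_j^2+2\gamma\sum_{k<j}\big(f(x_k)-f(x^*)\big)\le(3+C_1+2C_2\Lambda)D^2\le\Lambda^2D^2 .
\]
In particular $d_j\le\Lambda D$. By induction the display holds for $j=K$. Divide by
$2\gamma K$ and use convexity.
\end{proof}

When $L=D=1$, taking $\tau$ to be a small multiple of $K$ bounds the probability of
an error of at least $1/4$ by $3e^{-cK}$ for large $K$. With a shared shift, no
constant steplength and smoothing parameter achieve this in all dimensions.

\begin{proposition}[\bf Shared shift]\label{hplow}
Let $K\ge2$, $n\ge CK^2\ln K$, and $X=\R^n$. For all $\gamma,\eta>0$ there is a
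deterministic instance of Assumption~\ref{cvx} with $L=D=1$ on which \eqref{sgd},
run with a shared shift, satisfies
\[
\Pb\big(f(\bar x_K)-f(x^*)\ge\tfrac14\big)\ge\frac{c}{K^2\sqrt{\ln K}} .
\]
\end{proposition}
\begin{proof}
For $1$-Lipschitz $f$ we have $\E_k\|g_k\|\le\sqrt\kappa<3/2$. Given the past, the
next $K$ steps therefore have total length at most $3\gamma K$ with probability at
least $1/2$.

If $\gamma K\le1/4$, take $f(x)=\|x\|$ and $\|x_0\|=1$. With probability at least
$1/2$ we have $\|\bar x_K-x_0\|\le3/4$, and so $f(\bar x_K)\ge1/4$.

If $\gamma K>1/4$, let $f_0$ be the function of Proposition~\ref{shared}(b) for
$t=14K$. Take $f(x)=\frac12\|x\|+\frac\eta2f_0(x/\eta)$ and $x_0=x^*=0$. By symmetry,
the term $\frac12\|x\|$ contributes nothing to $g_0$. Hence
$\|x_1\|=\gamma\|g_0\|\ge7\gamma K$ with probability at least
$c/(K^2\sqrt{\ln K})$. Given this event, with probability at least $1/2$ the points
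$x_1,\dots,x_{K-1}$ all lie within $3\gamma K$ of $x_1$. In that case
$\|\bar x_K\|\ge\frac{K-1}K\cdot4\gamma K\ge2\gamma K$, and
$f(\bar x_K)\ge\gamma K>1/4$.
\end{proof}

\section{Concluding remarks}
On Lipschitz functions, the \esgs{} estimator has a second moment within a constant
factor of that of a gradient at a Gaussian point. Its worst-case tails are
polynomial when the exponential shift is shared and exponential when the shifts are
independent. Independence costs $n-1$ additional random numbers per iteration and no
additional function values. The inequality behind these results also shows that the
Efron--Stein proxy of every Lipschitz function has dimension-free moments of all
orders.

Two questions remain open here. The example in Proposition~\ref{explow} is
nonconvex, and we do not know whether independent shifts give a dimension-free
sub-Gaussian tail for convex $f$. Also, the $L^p$ comparison in
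Proposition~\ref{main}(b) is immediate for $p=2$, but our proof does not cover
$2<p<4$.

\begin{thebibliography}{99}\small
\bibitem{AS} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and
logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 1994.
\bibitem{ACPT} A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. A gradient
estimator via L1-randomization for online zero-order optimization with two point
feedback. arXiv:2205.13910, 2022.
\bibitem{AK} N. Alon and B. Klartag. Economical toric spines via Cheeger's
inequality. \emph{J. Topol. Anal.} 1, 2009.
\bibitem{BL} M. Ben-Or and N. Linial. Collective coin flipping, robust voting
schemes and minima of Banzhaf values. \emph{FOCS}, 1985.
\bibitem{BGS} S. G. Bobkov, F. G\"otze, and H. Sambale. Higher order concentration
of measure. arXiv:1709.06838, 2017.
\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment
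inequalities for functions of independent random variables. \emph{Ann. Probab.} 33,
2005.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{DJWW} J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal
rates for zero-order convex optimization: the power of two function evaluations.
\emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{GDG} E. Gorbunov, M. Danilova, and A. Gasnikov. Stochastic optimization with
heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.
\bibitem{Gup} A. M. Gupal. A method for the minimization of almost-differentiable
functions. \emph{Cybernetics} 13, 1977.
\bibitem{KORW} G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes
and rounding in high dimensions. \emph{FOCS}, 2008.
\bibitem{Mau} A. Maurer. A Bernstein-type inequality for functions of bounded
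interaction. arXiv:1701.06191, 2017.
\bibitem{Maz} V. G. Maz'ya. \emph{Sobolev Spaces}. Springer, 1985.
\bibitem{MRFM} S. Mohamed, M. Rosca, M. Figurnov, and A. Mnih. Monte Carlo gradient
estimation in machine learning. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{NS} Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of
convex functions. \emph{Found. Comput. Math.} 17, 2017.
\bibitem{Pfl} G. Ch. Pflug. \emph{Optimization of Stochastic Models}. Kluwer, 1996.
\bibitem{Raz} R. Raz. A counterexample to strong parallel repetition. \emph{FOCS},
2008.
\bibitem{Sha} O. Shamir. An optimal algorithm for bandit and zero-order convex
optimization with two-point feedback. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{WCS} M. Wang, P. Chakraborty, and U. V. Shanbhag. Complexity guarantees for
zeroth-order methods via exponentially-shifted Gaussian smoothing: mitigating
dimension-dependence and incorporating decision-dependence. arXiv:2604.15525, 2026.
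\bibitem{Ye} H. Ye. Logarithmic high-probability regret for online convex
optimization with two-point bandit feedback. arXiv:2603.25029, 2026.
\end{thebibliography}
\end{document}
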